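# The Deterministic Complexity of Strong Convergence to the Dual Solution of a Monotone Inclusion in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the inclusion $0\in T^*F(Tx)+Bx$ in infinite-dimensional Hilbert spaces, where $T$ is bounded and linear, $F$ is $1/L$-inverse strongly monotone, $B$ is maximal monotone, and some solution $x^*$ has norm at most $R$. We ask how well a deterministic method can approximate the unique dual solution $F(Tx^*)$ in norm, using $n$ evaluations of $F$ and $n$ resolvents of $B$ with step sizes at most $\bar\tau$, where $\bar\tau\ge 1/(L\|T\|^2)$. If the singular values of $T$ have order $j^{-\lambda}$, $\lambda\geq0$, the optimal worst-case error has order $R\big(Ln^{-\lambda-p}+\sqrt{L/(n\bar\tau)}\big)$. Here $p=1/2$ in general, and $p=1$ when $F$ is the gradient of a convex function whose values are available. For arbitrary $T$, we determine the number of evaluations up to a squared logarithm. For $T=I$, general $F$ and $\bar\tau\ge2/L$, the optimal error is exactly $LR/(2\sqrt n)$. The results are applied to composite minimization and split feasibility.

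## 1. Introduction

Throughout, $Y_1,Y_2$ are infinite-dimensional real Hilbert spaces and $T:Y_1\to Y_2$ is a nonzero bounded linear operator. The operator $B:Y_1\to2^{Y_1}$ is maximal monotone (MM), with resolvent $J^B_\tau=(I+\tau B)^{-1}$. The mapping $F:Y_2\to Y_2$ is $1/L$-inverse strongly monotone (ISM), that is, $L\langle Fv-Fw,v-w\rangle\ge\|Fv-Fw\|^2$. We consider the problem

$$\text{find }x^*\in Y_1\text{ with }0\in Ax^*+Bx^*,\qquad A=T^*FT.\tag{1}$$

The operator $A$ is $\alpha$-ISM with $\alpha=1/(L\|T\|^2)$. The choice $T=I$ gives the general inclusion with an ISM term. The choice $F=I-P_Q$, $B=\partial i_C$ gives the split convex feasibility problem (SCFP).

The classical method for (1) is the forward-backward iteration [2]

$$x_{k+1}=J^B_\tau(x_k-\tau Ax_k).\tag{2}$$

Inertial terms [3] were introduced to speed up such iterations, and hybrid projections [4] to make them converge strongly. Dong et al. [5] combined the two devices. Hammad, Rehman and Gaba [1] used two inertial points,

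$$\begin{aligned}&\omega_n=\kappa_n+\alpha_n(\kappa_n-\kappa_{n-1}),\qquad \upsilon_n=\kappa_n+\beta_n(\kappa_n-\kappa_{n-1}),\\&\mu_n=(1-\gamma_n)\omega_n+\gamma_nJ^B_{\tau_n}(\upsilon_n-\tau_nA\upsilon_n),\qquad \tau_n<2\alpha,\end{aligned}\tag{3}$$

followed by a shrinking projection or a CQ step. They proved strong convergence and compared speeds numerically. This leaves the question of how fast strong convergence can be, and what inertia and accumulated cuts contribute to it.

No uniform rate is possible for convergence to the nearest solution (Remark 12). However, inequality (19) of [1] contains a multiple of $\|A\upsilon_n-Ax^*\|^2$, which is then discarded. That term points to a quantity that does admit a rate, the *dual solution*

$$y^*=F(Tx^*).$$

It is the same for all solutions, because $B$ is monotone and $F$ is ISM. For a possibly inconsistent SCFP it is the gap vector. When (1) is the dual of a strongly monotone problem, as in [6, 8], it yields the solution of that problem.

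The usual analysis of (2) approximates $y^*$ with error $O(n^{-1/2})$; see [6] for the underlying inequality. In convex minimization, Nesterov's inertia gives $O(n^{-1})$ [7, 8], and Ouyang and Xu [9] proved related lower bounds for the worst operator of a given norm. The gradient part of a monotone problem is accelerated in [10, 11]. The fixed point residual can be reduced at the optimal rate $O(n^{-1})$ without gradient structure [12], which might suggest the same rate for $y^*$. These upper bounds involve $T$ only through its norm. Decay of the singular values is known to help for linear equations [13]. For minimization of a single convex function, favorable geometry or low dimension is exploited in [14–16].

Our main result, Theorem 11, concerns deterministic methods with $n$ forward and $n$ backward evaluations and step sizes at most $\bar\tau\in[\alpha,\infty]$. Suppose that a solution has norm at most $R$ and that the singular values of $T$ have order $j^{-\lambda}$. Then the optimal worst-case error for $y^*$ has order

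$$R\left(\frac{L}{n^{\lambda+p}}+\sqrt{\frac{L}{n\bar\tau}}\right),\qquad p=\begin{cases}1/2&\text{for ISM mappings }F,\\ 1&\text{for }F=\nabla f,\text{ with values of }f\text{ available.}\end{cases}\tag{4}$$

The case $\lambda=0$ includes every noncompact $T$. For arbitrary $T$, our bounds on the number of evaluations differ by at most a squared logarithm. There are three consequences for general MM operators $B$.

1. Under the restriction $\tau_n<2\alpha$, no use of inertia or projections improves on the worst-case order $n^{-1/2}$, even when $A$ is symmetric and has rank one.
2. For $T=I$ and general ISM mappings, long steps do not help either. An average formed from (2) with $\tau=2\alpha$ is exactly optimal.
3. With unrestricted steps, accumulated cuts gain the factor $n^{-\lambda}$. For gradients, inertia gains a further factor $n^{-1/2}$.

The main difficulty is to obtain both gains in one algorithm. We use the center of gravity method [17] with log-concave weights as in [18], primal-dual cuts as in projective splitting [19], Nesterov's extrapolation, and the serious and null steps of bundle methods. The step that makes these compatible is to choose the query point from a variational inequality near the center of gravity. The lower bounds use the resisting oracle technique of [17].

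## 2. Preliminaries

The starting point is taken to be the origin. Define

$$s_j=\sup_{\dim E=j}\ \min_{x\in E,\ \|x\|=1}\|Tx\|,\qquad h_T(\omega)=\sum_{j\ge1}\log_+\frac{s_j}{\omega}.$$

For compact $T$, the $s_j$ are the usual singular values. Otherwise they decrease to a positive limit. They are the same for $T$ and $T^*$.

**Definition 1.** Fix $T,L,R$. The class $\mathcal P_{1/2}$ consists of the problems (1) having a solution of norm at most $R$. Its subclass $\mathcal P_1$ consists of those with $F=\nabla f$ and $f$ convex.

A *forward call* at $w$ returns $F(w)$, and also $f(w)$ for the class $\mathcal P_1$. A *backward call* at $(z,\tau)$ returns $c=J^B_\tau z$, and hence $b=(z-c)/\tau\in Bc$. An *$n$-call method* is a deterministic procedure that knows $T,L,R$, makes at most $n$ adaptive calls of each kind, and returns $\hat y\in Y_2$. Other computations are not counted.

For methods with step sizes at most $\bar\tau$, let $E_p(n,\bar\tau)$ be the infimum of the worst-case error $\|\hat y-y^*\|$ on $\mathcal P_p$. Let $N_p(\varepsilon,\bar\tau)$ be the least $n\ge1$ for which such a method guarantees error at most $\varepsilon$.

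Dividing $F$ and $B$ by $L$ divides errors by $L$ and multiplies step sizes by $L$. We therefore take $L=1$ in the algorithms and in all proofs.

**Lemma 2** (see [20, Section 5]). *Let $\mu$ have a log-concave probability density on $\mathbb R^m$, and let $X$ be an affine function with standard deviation $\sigma(X)$.*

*(i) If $X$ is nonconstant and $|t-\mathbb EX|\le\sigma(X)/6$, then $1/5\le\mu(X\le t)\le4/5$.*

*(ii) If $|\gamma|\sigma(X)\le1/2$, then $\mathbb E\exp(\gamma(X-\mathbb EX))\le\exp(6\gamma^2\sigma(X)^2)$.*

Indeed, a log-concave variable with mean $0$ and variance $1$ has density at most $1$ and mass at least $1/e$ on each side of $0$. This gives (i). It also satisfies $\mathbb P(|X|>t)\le e^{1-t}$, so $\mathbb E|X|^k\le e\,k!$, and (ii) follows from the exponential series.

**Lemma 3** (see [21]). *If a probability density is the product of $e^{-\|u\|^2/2}$ and a log-concave function, then its covariance is at most $I$. Applying this to its exponential tilts gives $\mathbb E e^{\langle v,u-\mathbb Eu\rangle}\le e^{\|v\|^2/2}$.*

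Put $q(t)=-\log\mathbb P(|\mathcal N(0,1)|\le t)$. This function decreases to $0$, and $q(t)\le1+\log_+(1/t)$.

**Lemma 4.** *Let $h_T(\omega)\le n$. Take finitely many $v_i\in Y_2$, $\xi_i\in Y_1$ and $t_i>0$. Let $\eta$ be a standard Gaussian vector in a finite-dimensional subspace containing all $v_i$ and $T\xi_i$. Then*

$$\mathbb P\big(|\langle v_i+T\xi_i/\omega,\eta\rangle|\le t_i(\|v_i\|+\|\xi_i\|)\text{ for all }i\big)\ge\exp\Big(-n-\sum_iq(t_i)\Big).$$

*The corresponding statement holds for $T^*$.*

*Proof.* Let $T_0$ be the restriction of $T/\omega$ to the span of the $\xi_i$. Let $U$ divide each left singular vector of $T_0$ by its singular value when that value exceeds $1$, and act as the identity on the orthogonal complement of those vectors. Then $\|U\|\le1$, $\|UT_0\|\le1$ and $\det U\ge e^{-n}$.

Let $\mathcal D$ be the set of $\eta$ in the statement. Since $U$ is a contraction, a change of variables gives $\mathbb P(\mathcal D)\ge\det U\cdot\mathbb P(U^{-1}\mathcal D)$. The set $U^{-1}\mathcal D$ is an intersection of symmetric slabs with half-widths at least $t_i$. By Šidák's inequality [22], the Gaussian measure of such an intersection is at least the product of the measures of the slabs. ∎

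We shall also use the elementary inequality

$$\mathbb E\big[e^{\langle v,\eta\rangle}\mathbf 1_{\mathcal D}(\eta)\big]\ge\mathbb P(\mathcal D)\qquad\text{if }\mathcal D=-\mathcal D.\tag{5}$$

By dominated convergence, we can fix an absolute integer $r\ge1$ such that

$$2q(r)+\sum_{j\ge0}2^{-j}q(4^{-j}r)\le10^{-4}.\qquad\text{Put }K=136r^2.\tag{6}$$

All integrals over $x\in Y_1$ and $y\in Y_2$ are taken over finite-dimensional subspaces $H_1,H_2$ that contain the vectors involved and satisfy $TH_1\subset H_2$. The symbol $dx\,dy$ includes the factor $(2\pi)^{-(\dim H_1+\dim H_2)/2}$. Enlarging these subspaces only adds independent standard Gaussian coordinates, and changes neither masses nor means.

## 3. Strong Convergence Results

Each of the next two algorithms halves the error bound for a normalized problem. The first applies to $\mathcal P_{1/2}$.

> **Algorithm 1: Shrinking algorithm.** Given $n$ and $y_{\rm in}$, set $\Pi=Y_1\times Y_2$ and repeat the following steps $N=4K^2n$ times.
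>
> **Step (1).** Let $u'=(x',y')$ be the mean of the Gaussian measure with center $(0,y_{\rm in})$ and covariance $I$, conditioned on $\Pi$.
>
> **Step (2).** Compute $a=F(Tx')$, $c=J_1^B(x'-T^*y')$, $\xi=x'-c$ and $b=\xi-T^*y'$. Record the function
> $$G(x,y)=\|a-y\|^2-\langle a-y,Tx'-Tx\rangle-\langle b+T^*y,c-x\rangle.$$
>
> **Step (3).** If $\nabla G(u')=0$, return $y'$. Otherwise intersect $\Pi$ with $\{u:\langle\nabla G(u'),u-u'\rangle\le0\}$.
>
> At the end, choose $(x,y)$ with $\|x\|^2\le n$, $\|y-y_{\rm in}\|\le K$ and $G(x,y)\le0$ for all recorded $G$. Return $y$.

**Theorem 5.** *Let $L=1$, $R^2=n$, $h_T(1)\le n$ and $\|y_{\rm in}-y^*\|\le K$. Then Algorithm 1 returns a point within $K/2$ of $y^*$.*

*Proof.* *Step (i): the algorithm is well defined.* The assumptions on $F$ and $B$ give $G(x^*,y^*)\le0$, so the final choice is possible. The terms $\langle y,Tx\rangle$ cancel, so $G$ is the sum of $\|y\|^2$ and an affine function. Moreover,

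$$G(u')=\|a-y'\|^2+\|\xi\|^2,\qquad\nabla G(u')=\big(\xi+T^*(a-y'),\ 2(y'-a)+T\xi\big).$$

If the gradient vanishes, then $0\ge G(x^*,y^*)\ge\|y^*-y'\|^2$. Otherwise, Lemma 2 shows that the cut multiplies the Gaussian mass of $\Pi$ by a factor in $[1/5,4/5]$.

*Step (ii): the error bound.* Suppose that the final pair satisfies $\|y-y^*\|>K/2$. Its midpoint $u^\circ$ with $(x^*,y^*)$ has $G(u^\circ)\le-K^2/16$ for every recorded $G$. By convexity,

$$\langle\nabla G(u'),u^\circ-u'\rangle\le-K^2/16-\|a-y'\|^2-\|\xi\|^2.$$

Apply Lemma 4 to the two components of the gradients. It gives a symmetric set $\mathcal D$, of standard Gaussian measure at least $e^{-2n-2Nq(r)}$, such that for all $v\in\mathcal D$ and all iterations,

$$|\langle\nabla G(u'),v\rangle|\le2r\|\xi\|+3r\|a-y'\|\le\|\xi\|^2+\|a-y'\|^2+4r^2.$$

Hence $u^\circ+\mathcal D\subset\Pi$. By (5),

$$(4/5)^N\ge\exp\big(-(n+K^2)/2-2n-2Nq(r)\big).$$

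With (6), this gives $N/5\le(5n+K^2)/2$, which contradicts $N=4K^2n$. ∎

Now let $F=\nabla f$, and let $f^*$ be the convex conjugate of $f$. A forward call at $w$ provides the functions

$$\ell_w(v)=f(w)+\langle\nabla f(w),v-w\rangle,\qquad\psi_w(y)=\langle y,w\rangle-f(w)+\tfrac12\|y-\nabla f(w)\|^2.$$

Convexity gives $\ell_w\le f$, and conjugating the descent inequality gives $\psi_w\le f^*$.

Call a triple $(x,y,s)\in Y_1\times Y_2\times\mathbb R$ *compatible* if $\|x\|\le R$ and

$$\Gamma_{w,c,b}(x,y,s):=s+\ell_w(Tx)+\langle b,x-c\rangle-\langle y,Tc\rangle\le0\tag{7}$$

for all forward points $w$ and backward pairs $(c,b)$ computed so far. Call a point $v\in Y_2$ *$\theta$-certified* if every compatible triple satisfies

$$s-\langle y,v\rangle+f(v)\le\theta.\tag{8}$$

The triple $(x^*,y^*,f^*(y^*))$ is compatible, because $\langle b+T^*y^*,c-x^*\rangle\ge0$ and $f(Tx^*)+f^*(y^*)=\langle y^*,Tx^*\rangle$. Since $\psi_v(y^*)\le f^*(y^*)$, a $\theta$-certified point satisfies

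$$\|\nabla f(v)-y^*\|^2\le2\theta.\tag{9}$$

> **Algorithm 2: Inertial shrinking algorithm.** Given $n$ and $w_{\rm in}$, set
> $$\psi=\psi_{w_{\rm in}},\qquad\Pi=\{(x,y,s):s-\langle y,w_{\rm in}\rangle+f(w_{\rm in})\le Kn\}.$$
> Repeat the following steps.
>
> **Step (1).** Let $Z=\int_\Pi\exp(-\frac12\|x\|^2-\psi(y)+s)\,dx\,dy\,ds$. Let $\mu$ be the corresponding probability measure, with mean $\bar u=(\bar x,\bar y,\bar s)$ and covariance $\Sigma$. Put $\bar w=\nabla\psi(\bar y)$. If $\log Z\le3n$, return $w_{\rm out}=\bar w$.
>
> **Step (2).** In the ellipsoid $\mathcal E=\{\bar u+\Sigma^{1/2}v:\|v\|\le1/6\}$, choose $u'=(x',y',s')$ such that
> $$\langle y-y',Tx'-\bar w\rangle\ge0\quad\text{for all }(x,y,s)\in\mathcal E.$$
> Let $\sigma$ be the standard deviation of $\langle y,Tx'-\bar w\rangle$ under $\mu$.
>
> **Step (3).** Compute
> $$w=\bar w+\tfrac1n(Tx'-\bar w),\quad a=\nabla f(w),\quad d=\|a-\bar y\|,\quad\nu=s'+\ell_w(Tx')-\langle y',Tx'\rangle.$$
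>
> **Step (4).** If $\nu<nd^2/4$, replace $\psi$ by $(1-\gamma)\psi+\gamma\psi_w$, where $\gamma=1/(72(1+\sigma/n+d))$.
>
> Otherwise compute $c=J^B_{1/n}(x'-T^*y'/n)$, $\xi=x'-c$ and $b=n\xi-T^*y'$, and intersect $\Pi$ with $\{u:\Gamma_{w,c,b}(u)\le\Gamma_{w,c,b}(u')\}$.

**Theorem 6.** *Let $L=1$, $R^2=n$ and $h_T(n)\le n$. Let $w_{\rm in}$ be $Kn$-certified, with $\|w_{\rm in}\|\le e^n$. Then Algorithm 2 makes at most $864Kn$ calls of each kind, $w_{\rm out}$ is $Kn/4$-certified, and*

$$\|w_{\rm out}\|\le\|w_{\rm in}\|+2592Kn(\|T\|+1).\tag{10}$$

*Proof.* *Step (i): properties of the query point.* The function $\psi$ is always the sum of $\frac12\|y\|^2$ and an affine function, and $\psi\le f^*$. Therefore

$$f(\bar w)\le\psi^*(\bar w)=\langle\bar y,\bar w\rangle-\psi(\bar y).\tag{11}$$

The set $\Pi$ is defined by finitely many affine upper bounds on $s$. Thus $0<Z<\infty$, the measure $\mu$ is log-concave, and Lemma 3 applies to its $(x,y)$-marginal.

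The point $u'$ exists by Brouwer's theorem, applied to $u\mapsto P_{\mathcal E}(u-(0,Tx-\bar w,0))$. It minimizes $\langle y,Tx'-\bar w\rangle$ on $\mathcal E$. This and Lemma 3 give

$$\langle\bar y-y',Tx'-\bar w\rangle=\sigma/6,\qquad\|(x',y')-(\bar x,\bar y)\|\le1/6.\tag{12}$$

Every affine $X$ satisfies $|X(u')-\mathbb EX|\le\sigma(X)/6$, and this remains true when $H_1,H_2$ are enlarged. By Lemma 2, every half-space with $u'$ on its boundary has measure in $[1/5,4/5]$.

Put $D(u)=s-\psi(\bar y)-\langle\bar w,y-\bar y\rangle$. The integrand defining $Z$ equals $\exp(-\frac12\|x\|^2-\frac12\|y-\bar y\|^2+D(u))$. Integrating first in $s$ gives $\mu(D\le t)\le e^t/Z$. Taking $t=D(u')$, we obtain

$$D(u')\ge\log Z-\log5\ge n.\tag{13}$$

*Step (ii): each iteration lowers $\log Z$ by at least $1/864$.* A cut multiplies $Z$ by at most $4/5$, so consider an update of $\psi$. The function $X=\psi_w-\psi$ is affine, with gradient $(Tx'-\bar w)/n+\bar y-a$. Hence $\sigma(X)\le\sigma/n+d$.

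By (11), $\langle\bar y,\bar w\rangle-\ell_w(\bar w)\ge\psi(\bar y)$. Using the definition of $w$, and then (12) and (13), we find

$$\begin{aligned}\mathbb EX=X(\bar y)&\ge\frac1n\big[\langle\bar y,Tx'\rangle-\ell_w(Tx')-\psi(\bar y)\big]+\frac{d^2}2\\&=\frac1n\Big[D(u')+\frac\sigma6-\nu\Big]+\frac{d^2}2\\&\ge1+\frac{\sigma}{6n}+\frac{d^2}4\ \ge\ \frac{1+\sigma/n+d}6.\end{aligned}$$

The update multiplies $Z$ by $\mathbb Ee^{-\gamma X}$. Lemma 2(ii) gives

$$\log\mathbb Ee^{-\gamma X}\le-\frac1{432}+\frac6{72^2}=-\frac1{864}.$$

Initially $\log Z=Kn$. The number $N$ of iterations therefore satisfies $N+1\le864Kn$, which proves the bound on the calls.

*Step (iii): the query points move slowly.* The density of the new measure with respect to the old one has second moment at most $5$. For a cut, this holds because the retained mass is at least $1/5$. For an update of $\psi$, it follows from Lemma 2(ii) and Jensen's inequality. By the Cauchy–Schwarz inequality and Lemma 3, $(\bar x,\bar y)$ moves by at most $2$ per iteration.

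Let $x_1',\dots,x_N'$ be the successive query points, and put $x_0'=0$. Initially $\bar x=0$, so (12) gives

$$\|x_i'-x_{i-1}'\|\le3.\tag{14}$$

Also, initially $\bar w=w_{\rm in}$. One iteration adds to $\bar w$ the change in $\bar y$ and, if $\psi$ is updated, the vector $\gamma((Tx'-\bar w)/n+\bar y-a)$. Since $\gamma d\le1$, the new norm is at most $\max\{\|\bar w\|,\|Tx'\|\}+3$. Together with (14), this proves (10).

*Step (iv): $\Pi$ contains a large set near every compatible triple.* Let $\mathcal D$ be the symmetric set of pairs $(\zeta,\eta)$ satisfying the following conditions.

- For each cut,
$$|\langle\xi+T^*(a-y')/n,\zeta\rangle|\le r(\|\xi\|+\|a-y'\|),\qquad|\langle T\xi/n,\eta\rangle|\le r\|\xi\|.$$
- For each increment $v=x'_{l2^j}-x'_{(l-1)2^j}$ with $j\ge0$ and $1\le l\le N/2^j$,
$$|\langle Tv/n,\eta\rangle|\le4^{-j}r\|v\|.$$
- $|\langle w_{\rm in},\eta\rangle|\le e^{-n}\|w_{\rm in}\|$.

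Lemma 4, (6) and $q(e^{-n})\le2n$ give

$$\log\mathbb P(\mathcal D)\ge-4n-10^{-4}N.\tag{15}$$

Each $x_i'$ is a sum of dyadic increments, with at most one for each $j$. By (14), it follows that $|\langle Tx_i',\eta\rangle|\le6rn$ on $\mathcal D$.

For a cut $\Gamma=\Gamma_{w,c,b}$, we have $\Gamma(u')=\nu+n\|\xi\|^2\ge nd^2/4+n\|\xi\|^2$. Its gradient in $(x,y)$ is $(n\xi+T^*(a-y'),\,T\xi-Tx')$. A displacement by $(\zeta,\eta)\in\mathcal D$ therefore increases $\Gamma$ by at most

$$rn\big(2\|\xi\|+d+\tfrac16+6\big)\le n\|\xi\|^2+\frac{nd^2}4+9r^2n\le\Gamma(u')+9r^2n.$$

Let $(x^\circ,y^\circ,s^\circ)$ be compatible at termination. It satisfies (7) for every cut, and it satisfies the initial inequality defining $\Pi$. Since also $|\langle w_{\rm in},\eta\rangle|\le1$ on $\mathcal D$, we conclude that

$$(x^\circ+\zeta,\ y^\circ+\eta,\ s)\in\Pi\quad\text{whenever }(\zeta,\eta)\in\mathcal D\text{ and }s\le s^\circ-9r^2n.\tag{16}$$

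*Step (v): the output is certified.* Use the final $\psi,Z,\bar y,\bar w$, and put $v=y^\circ-\bar y$. Lemma 3 gives the first inequality below. The second follows by integrating over the set (16) and using (5):

$$\begin{aligned}Ze^{\|v\|^2/2}&\ge\int_\Pi\exp\big(\langle v,y-\bar y\rangle-\tfrac12\|x\|^2-\psi(y)+s\big)\,dx\,dy\,ds\\&\ge\mathbb P(\mathcal D)\exp\big(\|v\|^2-n/2-\psi(y^\circ)+s^\circ-9r^2n\big).\end{aligned}$$

By (11),

$$\psi(y^\circ)-\tfrac12\|v\|^2=\psi(\bar y)+\langle\bar w,v\rangle\le\langle y^\circ,\bar w\rangle-f(\bar w).$$

Combining these estimates with (15) and $\log Z\le3n$, we obtain

$$s^\circ-\langle y^\circ,\bar w\rangle+f(\bar w)\le17r^2n+10^{-4}N\le\frac{Kn}8+\frac{Kn}8.\qquad∎$$

We now remove the normalizations. Define the finite initial segment of the positive integers

$$\mathcal J_p(\varepsilon)=\{j\ge1:LRs_j>\varepsilon j^p\}.$$

**Theorem 7.** *There is an absolute constant $C_1$ such that, for $p\in\{1/2,1\}$, $\bar\tau\in[\alpha,\infty]$ and $0<\varepsilon\le L\|T\|R/2$,*

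$$N_p(\varepsilon,\bar\tau)\le C_1\Bigg(\sum_{j\in\mathcal J_p(\varepsilon)}\log^2\frac{eLRs_j}{\varepsilon j^p}+\frac{LR^2}{\bar\tau\varepsilon^2}\Bigg).\tag{17}$$

*Proof.* *Step (i): initialization.* Put $\varepsilon_i=2^{-i}\|T\|R$. For $p=1/2$, the point $F(0)$ is within $\varepsilon_0$ of $y^*$.

For $p=1$, compute $c=J^B_\alpha(-\alpha T^*\nabla f(0))$ and the corresponding $b$. The forward-backward map is nonexpansive and fixes $x^*$, so $\|c\|\le2R$. For $\|x\|\le R$, the descent inequality gives

$$\ell_0(Tx)+\langle b,x-c\rangle=\ell_0(Tc)-\frac{\langle c,x-c\rangle}\alpha\ge f(Tc)+\frac{\|c\|^2-2\langle c,x\rangle}{2\alpha}\ge f(Tc)-\frac{\varepsilon_0^2}2.$$

Thus $Tc$ is $\varepsilon_0^2/2$-certified, and $\|Tc\|\le2\varepsilon_0$.

*Step (ii): parameters.* We run one phase for each $i\ge0$ with $\varepsilon_i>\varepsilon$. Set

$$m_i=\Bigg\lceil\sum_{j\in\mathcal J_p(\varepsilon_i)}\log\frac{eRs_j}{\varepsilon_ij^p}+i+1+\frac{R^2}{\bar\tau\varepsilon_i^2}\Bigg\rceil,\qquad n_i=Mm_i,$$

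where $M\ge K^2$ is an absolute integer. These numbers are nondecreasing, and $m_i\ge|\mathcal J_p(\varepsilon_i)|+1$. Hence $Rs_j\le\varepsilon_im_i^p$ for $j\notin\mathcal J_p(\varepsilon_i)$, and $j\le m_i$ for the remaining $j$. It follows that

$$h_T(m_i^p\varepsilon_i/R)\le m_i.\tag{18}$$

*Step (iii): rescaling.* Consider the substitution

$$x=\rho\tilde x,\quad w=\sqrt\beta\,\tilde w,\quad y=\sqrt\beta\,\tilde y,\quad b=(\beta/\rho)\tilde b,\quad f=\beta\tilde f,\quad s=\beta\tilde s.$$

It preserves $L=1$ and replaces $T$ by $\rho T/\sqrt\beta$. A step size $\tilde\tau$ in the new variables is the step size $\rho^2\tilde\tau/\beta$ in the old ones.

In phase $i$, take $\rho=R/\sqrt{n_i}$. Take $\beta=\varepsilon_i^2/K^2$ if $p=1/2$, and $\beta=\varepsilon_i^2/(2Kn_i)$ if $p=1$. By (18), the hypothesis on $h_T$ in Theorem 5 or Theorem 6 holds with $n=n_i$. The step size in the original variables is at most $K^2R^2/(n_i\varepsilon_i^2)\le\bar\tau$.

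For $p=1$, inequality (10) for the earlier phases shows that the input has norm at most $5184K(i+1)n_i\varepsilon_0$. After rescaling, its norm is at most

$$5184K(i+1)n_i\sqrt{2Kn_i}\,2^i.$$

Since $n_i\ge M(i+1)$, this is at most $e^{n_i}$ when $M$ is a sufficiently large absolute constant.

Phase $i$ therefore produces a point within $\varepsilon_{i+1}$ of $y^*$ if $p=1/2$, and an $\varepsilon_{i+1}^2/2$-certified point if $p=1$. In the second case, we finish with one forward call and use (9).

*Step (iv): counting.* The number of calls is $O(\sum_im_i)$. An index $j\in\mathcal J_p(\varepsilon)$ belongs to $\mathcal J_p(\varepsilon_i)$ in at most $1+\log_2(Rs_j/(\varepsilon j^p))$ phases, which gives the sum in (17). The sum of the terms $i+2$ is bounded by a constant times the term $j=1$ of (17). The terms containing $\bar\tau$ form a geometric series. ∎

The next bound requires neither inertia nor cuts.

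**Theorem 8.** *Run (2) from $x_0=0$ with $\tau=2\alpha$. On $\mathcal P_{1/2}$, the point*

$$\hat y=\frac1n\sum_{k=0}^{n-1}F(Tx_k)+\frac L{2n}Tx_n$$

*satisfies $\|\hat y-y^*\|\le L\|T\|R/(2\sqrt n)$.*

*Proof.* We may assume that $\|T\|=1$. Let $b_k\in Bx_{k+1}$ be given by the backward call. Put $v_k=F(Tx_k)-y^*$ and $z_k=b_k+T^*y^*$. Then

$$x_{k+1}-x^*+2z_k=x_k-x^*-2T^*v_k.$$

Taking squared norms and using the assumptions on $B$ and $F$ gives

$$4\langle(I-TT^*)v_k,v_k\rangle+4\|z_k\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2.$$

The row operator $[(I-TT^*)^{1/2},-T]$ has norm one, so the left side is at least $4\|(I-TT^*)v_k-Tz_k\|^2$. Finally,

$$(I-TT^*)v_k-Tz_k=F(Tx_k)+\tfrac12T(x_{k+1}-x_k)-y^*.$$

Sum over $k$ and use the convexity of the squared norm. ∎

## 4. Optimality of the Rates

**Theorem 9.** *For every $T$ and $n\ge1$,*

$$E_{1/2}(n,\infty)\ge\frac{LRs_{2n}}{2\sqrt n},\qquad E_1(n,\infty)\ge\frac{LRs_{2n}}{10(n+1)}.$$

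*These bounds hold even if $B$ is the normal cone of a subspace known to the method.*

*Proof.* Let $0<\sigma<s_{2n}$. Choose a $2n$-dimensional subspace $C$ on which $\|Tx\|\ge\sigma\|x\|$. Put $B=\partial i_C$, $V=TC$ and $\delta=\sigma R/\sqrt n$. If $w\in V$, $\|w\|\le\sigma R$ and $F(w)\perp V$, then (1) has a solution of norm at most $R$, with $y^*=F(w)$.

We may assume that exactly $n$ forward calls are made, at $w_1,\dots,w_n$. After receiving $w_j$, choose unit vectors $e_j\in V$ and $e_j'\in V^\perp$ orthogonal to $w_1,\dots,w_j$ and to all previously chosen vectors. This imposes at most $2n-1$ conditions in $V$. For each mapping below, the answer at $w_i$ involves only vectors with index at most $i$, so the construction is consistent.

*Step (i): ISM mappings.* Let $e_{n+1}=\pm e_n'$, and define

$$F_\pm(w)=\tfrac12(w-S_\pm w),\qquad S_\pm w=\delta e_1+\sum_{j=1}^n\langle w,e_j\rangle e_{j+1}.$$

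The maps $S_\pm$ are nonexpansive, so $F_\pm$ are $1$-ISM. They agree at all queries, since these are orthogonal to $e_n$. At $w=\delta\sum_{j\le n}e_j$, they take the values $\mp\delta e_n'/2\perp V$. The common output therefore has error at least $\delta/2$ for one of the two problems.

*Step (ii): gradients.* Put $e_0=0$ and $g_j=e_j-e_{j-1}+e_j'$. Define

$$f_0(w)=\frac1{10}\Big[(\langle w,g_1\rangle-\delta)^2+\sum_{j=2}^n\langle w,g_j\rangle^2\Big],\qquad f_1(w)=f_0(w)+\frac{\langle w,e_n\rangle^2}{10}.$$

Since the difference operator has norm at most $2$, we have $\sum_j\langle w,g_j\rangle^2+\langle w,e_n\rangle^2\le5\|w\|^2$. Both gradients are therefore $1$-ISM. The two functions have the same values and gradients at all queries. On the other hand,

$$\nabla f_0\Big(\delta\sum_{j=1}^ne_j\Big)=0,\qquad\nabla f_1\Big(\delta\sum_{j=1}^n\big(1-\tfrac j{n+1}\big)e_j\Big)=-\frac\delta{5(n+1)}\sum_{j=1}^ne_j'.\tag{19}$$

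The two dual solutions are at distance $\sigma R/(5(n+1))$, so one error is at least half of this. Let $\sigma\uparrow s_{2n}$ in both cases. ∎

The next theorem gives the cost of short backward steps.

**Theorem 10.** *Suppose that the adaptively chosen step sizes of an $n$-call method always have sum at most $S$. Then its worst-case error on $\mathcal P_1$ is at least*

$$\frac{L\|T\|R}{\sqrt{1+4L\|T\|^2S}}.\tag{20}$$

*This holds even if $F$ is a symmetric linear operator of rank one that is known to the method.*

*Proof.* Choose a unit vector $y_0\in Y_2$ with $\sigma=\|T^*y_0\|>0$. Put

$$v=T^*y_0/\sigma,\quad f(w)=\tfrac12\langle w,y_0\rangle^2,\quad\varepsilon=R/\sqrt{\sigma^{-2}+4S},\quad\delta=\sqrt2\,\varepsilon.$$

Then $Ax=\sigma^2\langle x,v\rangle v$.

*Step (i): the answers.* At the $i$th backward call $(z_i,\tau_i)$, choose a unit vector $e_i$ orthogonal to $v$, to $e_1,\dots,e_{i-1}$ and to $z_1,\dots,z_i$. Put $k_i=\sqrt{2\tau_i}$.

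Let $W$ be the lower triangular matrix with $W_{jj}=\tau_j$ and $W_{jl}=k_jk_l$ for $l<j$. Thus $W+W^{\mathsf T}=kk^{\mathsf T}$. Find $\beta^i\in\mathbb R^i$ from the triangular system

$$\delta k_j+(W\beta^i)_j+\tau_i\beta^i_j=\langle z_i,e_j\rangle,\qquad j\le i.$$

Its last equation says that $\sum_{j\le i}k_j\beta^i_j=-\delta$. Answer with

$$b_i=\frac{\sigma^2\langle z_i,v\rangle}{1+\tau_i\sigma^2}v+\sum_{j\le i}\beta_j^ie_j,\qquad c_i=z_i-\tau_ib_i.$$

After the last call, extend each $\beta^i$ by zeros. For all $i$ and $j$, we then have

$$\langle b_i,v\rangle=\sigma^2\langle c_i,v\rangle,\qquad\langle c_i,e_j\rangle=\delta k_j+(W\beta^i)_j.\tag{21}$$

For $j>i$, both sides of the second identity vanish. Since $W+W^{\mathsf T}$ is positive semidefinite, (21) shows that the pairs $(c_i,b_i)$ form a monotone set.

*Step (ii): two completions.* Put $x^\pm=\delta\sum_jk_je_j\pm(\varepsilon/\sigma)v$. Then $\|x^\pm\|\le R$ and $Ax^\pm=\pm\sigma\varepsilon v$. By (21),

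$$\langle b_i+Ax^\pm,c_i-x^\pm\rangle=\sigma^2\langle c_i,v\rangle^2-\varepsilon^2+\langle W\beta^i,\beta^i\rangle=\sigma^2\langle c_i,v\rangle^2\ge0,$$

because $\langle W\beta^i,\beta^i\rangle=\delta^2/2$.

For either sign, the pairs $(c_i,b_i)$ together with $(x^\pm,-Ax^\pm)$ therefore extend to an MM operator $B^\pm$. Both operators give the answers of Step (i). Their dual solutions are $\pm\varepsilon y_0$, so one error is at least $\varepsilon$. Finally, let $\sigma$ approach $\|T\|$. ∎

Combining the two sections gives the main result.

**Theorem 11.** *Let $p\in\{1/2,1\}$ and $\bar\tau\in[\alpha,\infty]$.*

*(i) For every $T$ and $0<\varepsilon\le L\|T\|R/2$, there hold, with absolute constants $c_1,C_1>0$,*

$$c_1\Big(|\mathcal J_p(\varepsilon)|+\frac{LR^2}{\bar\tau\varepsilon^2}\Big)\le N_p(\varepsilon,\bar\tau)\le C_1\Big(|\mathcal J_p(\varepsilon)|\log^2\frac{eL\|T\|R}\varepsilon+\frac{LR^2}{\bar\tau\varepsilon^2}\Big).$$

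*(ii) If $s_j\asymp j^{-\lambda}$ with $\lambda\ge0$, then, with constants depending only on $T$,*

$$E_p(n,\bar\tau)\asymp R\Big(Ln^{-\lambda-p}+\sqrt{L/(n\bar\tau)}\Big).$$

*(iii) If $T=I$ and $\bar\tau\ge2\alpha$, then $E_{1/2}(n,\bar\tau)=LR/(2\sqrt n)$.*

*Proof.* (i) The upper bound follows from (17). Suppose that $n$ calls suffice. Theorem 9 gives $20n\notin\mathcal J_p(\varepsilon)$, so $|\mathcal J_p(\varepsilon)|<20n$. If $\bar\tau<\infty$, Theorem 10 with $S=n\bar\tau$ gives $n\ge3LR^2/(16\bar\tau\varepsilon^2)$.

(ii) The lower bound follows from Theorems 9 and 10. For the upper bound, put $k=(LR/\varepsilon)^{1/(\lambda+p)}$. For a constant $C_T$, the sum in (17) is at most

$$C_T\sum_{j\le C_Tk}\log^2(eC_Tk/j)=O(k).$$

Thus $n$ calls suffice when $\varepsilon$ is a large enough constant multiple of the stated rate. If that value exceeds $L\|T\|R/2$, the output $F(0)$ already has error at most $2\varepsilon$.

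(iii) This follows from Theorems 8 and 9. ∎

**Remark 12.** Both algorithms of [1] use one call of each kind per iteration, with $\tau_k<2\alpha$. By (20), any estimate of $y^*$ formed from $n$ of their iterations has worst-case error at least $L\|T\|R/\sqrt{8n+1}$, whatever the inertial parameters. This is at least two thirds of the bound in Theorem 8. The lower bound concerns general MM operators; for subdifferentials, short steps already permit acceleration [7].

For $T=I$, we may take $\sigma=1$ in Theorem 9. The two points in (19) are then the solutions of minimal norm, and their distance is at least $R/2$. Hence no $n$-call method, for any $n$, can guarantee an error below $R/4$ for the solution nearest to the starting point.

## 5. Application to Composite Minimization and the Split Convex Feasibility Problem

Let $\Phi(x)=f(Tx)+g(x)$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. Assume that $\Phi$ has a minimizer $x^*$ with $\|x^*\|\le R$. Take $B=\partial g$, and let a backward call also return $g(c)$. The bound of FISTA [7] for the objective error is $O(L\|T\|^2R^2/n^2)$.

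**Theorem 13.** *Under the assumptions of Theorem 7, the number of calls on the right side of (17), with $p=1$, suffices to find $\hat x$ such that*

$$\Phi(\hat x)-\min\Phi\le\varepsilon^2/(2L).$$

*If $s_j\asymp j^{-\lambda}$ and the step sizes are unrestricted, the optimal worst-case objective error of deterministic methods with $n$ calls of each kind has order $LR^2n^{-2-2\lambda}$.*

*Proof.* The method of Theorem 7 produces an $\varepsilon^2/2$-certified point $w$. Let $c_1,\dots,c_m$ be all its backward answers. For an arbitrary $y\in Y_2$, put

$$s(y)=\min_i\{\langle y,Tc_i\rangle+g(c_i)\}-\min\Phi.$$

The subgradient inequalities for $f$ and $g$ show that $(x^*,y,s(y))$ is compatible. Therefore

$$\sup_y\min_i\{\langle y,Tc_i-w\rangle+g(c_i)\}\le\min\Phi-f(w)+\varepsilon^2/2.$$

By linear programming duality, the left side is the minimum of $\sum_i\pi_ig(c_i)$ over probability vectors $\pi$ with $\sum_i\pi_iTc_i=w$. In particular, that program is feasible. For an optimal $\pi$, the point $\hat x=\sum_i\pi_ic_i$ has the required accuracy. The upper rate follows as in Theorem 11.

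Conversely, every $x$ satisfies

$$\Phi(x)-\min\Phi\ge f(Tx)-f(Tx^*)-\langle y^*,Tx-Tx^*\rangle\ge\tfrac12\|\nabla f(Tx)-y^*\|^2.$$

One additional forward call and Theorem 9 give the lower rate. ∎

**Corollary 14.** *Let $C\subset Y_1$ and $Q\subset Y_2$ be nonempty, closed and convex, and let $s_j\asymp j^{-\lambda}$. Suppose that $\operatorname{dist}(Tx,Q)$ attains its minimum $d_*$ on $C$ at a point of norm at most $R$. Then $n$ projections onto each set suffice to find $\hat x\in C$ with*

$$\operatorname{dist}(T\hat x,Q)^2\le d_*^2+C_TR^2n^{-2-2\lambda},$$

*and $(I-P_Q)T\hat x$ is within $\sqrt{C_T}\,Rn^{-1-\lambda}$ of the gap vector $y^*$. The constant $C_T$ depends only on $T$.*

*Proof.* Apply Theorem 13 and the last inequality of its proof to $f=\frac12\operatorname{dist}(\cdot,Q)^2$ and $g=i_C$. A forward call requires one projection onto $Q$, and $J_\tau^B=P_C$ for every $\tau$. ∎

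## 6. Supportive Examples

**Example 15.** The experiment in [1] uses the identity on $L_2([0,2\pi])$, for which $\lambda=0$. The Radon transform on the unit disk, with its usual weighted range space, has $\lambda=1/4$ [23]. The integration operator $(Tx)(t)=\int_0^tx(u)\,du$ on $L_2([0,2\pi])$ has $s_j=4/(2j-1)$, so $\lambda=1$. Table 1 lists the optimal orders given by Theorems 11 and 13.

**Table 1:** Optimal worst-case orders after $n$ calls of each kind.

| Quantity and method class | Identity | Radon transform | Integration |
|---|---|---|---|
| Dual error, steps at most $2\alpha$, either class | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Dual error, unrestricted steps, $F$ ISM | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-3/2}$ |
| Dual error, unrestricted steps, $F=\nabla f$ | $n^{-1}$ | $n^{-5/4}$ | $n^{-2}$ |
| Objective error, unrestricted steps | $n^{-2}$ | $n^{-5/2}$ | $n^{-4}$ |

## 7. Conclusion

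For singular values of order $j^{-\lambda}$, formula (4) separates three influences on the worst-case speed of strong convergence to the dual solution: the length of the backward steps, the spectrum of $T$, and whether $F$ is a gradient.

Our results count evaluations. Algorithms 1 and 2 require moments of finite-dimensional log-concave measures and have large constants, so we make no claim about their running time. We leave open an inexpensive implementation, lower bounds for randomized methods, and the squared logarithmic gap for general $T$.

## Abbreviations

ISM: Inverse strongly monotone. MM: Maximal monotone. SCFP: Split convex feasibility problem.

## References

[1] H. A. Hammad, H. ur Rehman, and Y. U. Gaba, "Solving a split feasibility problem by the strong convergence of two projection algorithms in Hilbert spaces," *Journal of Function Spaces*, Article ID 5562694, 2021.

[2] P. L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 964–979, 1979.

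[3] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[4] K. Nakajo and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups," *Journal of Mathematical Analysis and Applications*, vol. 279, pp. 372–379, 2003.

[5] Q. Dong, D. Jiang, P. Cholamjiak, and Y. Shehu, "A strong convergence result involving an inertial forward–backward algorithm for monotone inclusions," *Journal of Fixed Point Theory and Applications*, vol. 19, pp. 3097–3118, 2017.

[6] P. Tseng, "Applications of a splitting algorithm to decomposition in convex programming and variational inequalities," *SIAM Journal on Control and Optimization*, vol. 29, pp. 119–138, 1991.

[7] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, pp. 183–202, 2009.

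[8] A. Beck and M. Teboulle, "A fast dual proximal gradient algorithm for convex minimization and applications," *Operations Research Letters*, vol. 42, pp. 1–6, 2014.

[9] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, vol. 185, pp. 1–35, 2021.

[10] Y. Chen, G. Lan, and Y. Ouyang, "Accelerated schemes for a class of variational inequalities," *Mathematical Programming*, vol. 165, pp. 113–149, 2017.

[11] J. Lee, E. K. Ryu, and C. Yun, "Nesterov acceleration with operator decomposition," arXiv:2604.11105, 2026.

[12] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proceedings of ICML*, PMLR 162, 2022.

[13] A. S. Nemirovskii and B. T. Polyak, "Iterative methods for solving linear ill-posed problems under precise information, I, II," *Engineering Cybernetics*, vol. 22, 1984.

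[14] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

[15] T. Loginov et al., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[16] E. Gladin, "Dimension-adaptive accuracy certificates for convex optimization," arXiv:2610.11448, 2026.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] R. Gilad-Bachrach, A. Navot, and N. Tishby, "Bayes and Tukey meet at the center point," *Proceedings of COLT*, 2004.

[19] J. Eckstein and B. F. Svaiter, "A family of projective splitting methods for the sum of two maximal monotone operators," *Mathematical Programming*, vol. 111, pp. 173–199, 2008.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, pp. 307–358, 2007.

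[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, pp. 366–389, 1976.

[22] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, vol. 62, pp. 626–633, 1967.

[23] F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.
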